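# The Sample Cost of Stability in Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an algorithm for $m$ tasks can be stable under the replacement of any $m$ training examples, such as one per task, and still benefit from sharing. The change in average loss is measured at one random test example per task, and the replacements may depend on these test examples. For bounded losses on a finite example space of arbitrary size, we prove that small Rademacher complexity yields a stable randomized learner, with a sample overhead bounded independently of $m$. For binary classes of joint VC dimension $D$, we determine, up to factors polylogarithmic in $1/\varepsilon$, the worst-case number of examples per task needed for excess risk and stability $\varepsilon$. It is
$$\frac1\varepsilon+\frac{D}{m\varepsilon^2}\min\Big\{\sqrt m,\frac1\varepsilon\Big\}$$
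for algorithms that output a distribution over the class. In the realizable case, with unrestricted output, it is $\frac1\varepsilon+\frac{D}{m\varepsilon}\min\{m,\frac1\varepsilon\}$. The same bounds describe poisoning attacks aimed at $m$ test points at once. We also show that learnability alone does not suffice: there are multiclass problems that are learnable from two examples per task but need $\Omega(\sqrt m)$ to be learned stably. Our algorithms are not computationally efficient.

## Introduction

In multi-task learning (Caruana 1997), related tasks are trained together so that each needs fewer examples. Common models share a task covariance (Evgeniou, Micchelli, and Pontil 2005), a subspace (Ando and Zhang 2005), or a low-rank parameter matrix (Argyriou, Evgeniou, and Pontil 2006). Uniform convergence explains why this helps (Baxter 2000; Pontil and Maurer 2013; Aliakbarpour et al. 2024). If the joint class for $m$ tasks has VC dimension $D$, then $O(1+D/(m\varepsilon^2))$ examples per task give excess risk $\varepsilon$. The benefit of sharing is the division by $m$.

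Algorithmic stability (Bousquet and Elisseeff 2002) is the other main route to generalization. For a single task it is always available, since every learnable problem with bounded loss has a stable learner (Shalev-Shwartz et al. 2010). Zhang (2015) brought stability to multi-task learning by perturbing one example in every task simultaneously, and proposed it as a way to decide when sharing helps. The known methods for stabilizing a learner, however, pay separately for each of the $m$ perturbations. The best bounds for VC classes (Dagan and Feldman 2020; Chornomaz et al. 2025) then give $\tilde O(D/\varepsilon^2)$ examples per task, and the division by $m$ is lost.

In this paper, we show that the division by $m$ can be kept when the test examples are drawn from the tasks. We work with bounded losses and finite example spaces, and allow any $m$ training examples to be replaced. Our tool is a minimax principle which chains many attacks together: an attack that defeats every learner would force one hypothesis to fail on many independent test sets. With it we convert Rademacher bounds into stable randomized learners, at an overhead of $O(1/\varepsilon)$ once $m\ge64/\varepsilon^2$. We then show that no overhead independent of $m$ exists for general learnable problems. Finally, we prove upper and lower bounds for VC classes that match up to logarithms for every $m$. In the agnostic case they concern algorithms that output a distribution over the class, and they match up to constants when $m\ge64/\varepsilon^2$.

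## Hypothesis Stability of Multi-Task Algorithms

This section defines the stability notion and proves our main tool.

There are $m$ tasks with distributions $\mathcal D_1,\dots,\mathcal D_m$ on a finite set $\mathcal Z$. No bound depends on $|\mathcal Z|$. The training set $S$ is an $m\times n$ array of independent examples whose $i$th row is drawn from $\mathcal D_i$. The test set $z=(z_1,\dots,z_m)$ is one further independent column. We write $d_H$ for the Hamming distance between arrays.

A hypothesis $h\in\mathcal H$ has loss $l_i(h,z_i)\in[0,1]$ in task $i$. Put
$$l(h,z)=\frac1m\sum_{i=1}^m l_i(h,z_i),\qquad R(h)=\mathbb E\,l(h,z),\qquad R_S(h)=\frac1{mn}\sum_{i,j}l_i(h,S_{ij}).$$
The minima of $R$ and $R_S$ over $\mathcal H$, assumed to be attained, are $R^*$ and $R_S^*$. Unless stated otherwise, an algorithm $\mathcal A$ outputs a distribution $\mathcal A_S$ over $\mathcal H$, and its loss is the mean loss under that distribution. Its excess risk is $\mathcal E(\mathcal A)=\mathbb E R(\mathcal A_S)-R^*$. The letters $c,C$ denote positive absolute constants.

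**Definition 1 (Multi-Task Hypothesis Stability).** *For an integer $b\ge1$, let*
$$\tau_b(\mathcal A)=\mathbb E_{S,z}\ \max_{S':\,d_H(S,S')\le bm}\big|l(\mathcal A_S,z)-l(\mathcal A_{S'},z)\big|.$$
*We call $\mathcal A$ an $\varepsilon$-stable learner if $\mathcal E(\mathcal A)\le\varepsilon$ and $\tau_b(\mathcal A)\le\varepsilon$ for all task distributions under consideration.*

The case $b=1$ covers one replacement per task. The replacements may also be spread unevenly, as in the generalized McDiarmid inequality of Zhang (2015). Our lower bounds use this freedom.

**Remark 1.** Zhang's uniform stability takes the worst case over $S$ and $z$, and in that form it cannot certify a benefit of sharing. Suppose $\mathcal H\subseteq\mathcal F^m$ contains $(f,\dots,f)$ for every $f\in\mathcal F$. Suppose also that $\mathcal A$ always minimizes the empirical risk to within $\varepsilon$ and has Zhang's coefficient $\tau$, which is a sum over tasks. Copy one single-task sample into all $m$ tasks, run $\mathcal A$, and return a random coordinate. This rule has uniform stability $\tau/m$. It therefore learns all of $\mathcal F$ to expected excess risk $\varepsilon+2\tau/m$ from the $n$ examples of one task.

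Throughout, $J$ is uniform on $[n]^m$, $U_J=(U_{i,J_i})_{i\le m}$, and
$$\eta=\frac{b+1}{n},\qquad \mathcal B(U)=\{V:d_H(U,V)\le\eta mn\}.$$

**Lemma 1.** *Every algorithm satisfies $|\mathbb E[R(\mathcal A_S)-R_S(\mathcal A_S)]|\le\tau_1(\mathcal A)$. Moreover, let $U$ have the law of $S$ and be independent of $J$. If*
$$\mathbb E\max_{V\in\mathcal B(U)}|l(\mathcal A_V,U_J)-r(U,J)|\le\alpha$$
*for some function $r$, then $\tau_b(\mathcal A)\le2\alpha$ and $\mathbb ER(\mathcal A_S)\le\mathbb E\,r(U,J)+\alpha$.*

*Proof.* Form $U$ from $S$ by writing $z_i$ in position $(i,J_i)$ for every $i$. Then $U$ has the law of $S$, is independent of $J$, and satisfies $U_J=z$ and $d_H(S,U)\le m$. Hence $\mathbb ER_S(\mathcal A_S)=\mathbb E\,l(\mathcal A_U,z)$, which gives the first claim. The second follows because $S$ and every $S'$ in Definition 1 lie in $\mathcal B(U)$. ∎

Thus Definition 1 implies generalization. For lower bounds we use the fact that any random $S'$ with $d_H(S,S')\le bm$ satisfies
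$$\mathbb E\,l(\mathcal A_{S'},z)-R^*\le\mathcal E(\mathcal A)+\tau_b(\mathcal A).\tag{1}$$

We now state the main tool. Consider finite sets of *worlds* and *views*. Each world $\omega$ has a hypothesis $h_\omega$ and a nonempty set $\mathcal V_\omega$ of views that an adversary may show to the learner. A random sequence
$$\omega_0,J_0,v_0,\omega_1,\dots,\omega_{t-1},J_{t-1},v_{t-1},\omega_t$$
is a *walk of length $t$* if:

(i) $v_s\in\mathcal V_{\omega_s}\cap\mathcal V_{\omega_{s+1}}$ for every $s<t$;

(ii) each $J_s$ is uniform on $[n]^m$ and independent of everything before it;

(iii) all pairs $(\omega_s,v_s)$ and $(\omega_{s+1},v_s)$ have the same law.

**Theorem 1 (Walk Principle).** *Let $F(\omega,J,v,h)$ be real-valued. Suppose every walk of length $t$ satisfies*
$$\frac1t\sum_{s<t}\mathbb E\,F(\omega_s,J_s,v_s,h_{\omega_t})\le\alpha.\tag{2}$$
*Then there are distributions $\mathcal A_v$ over $\mathcal H$ such that, for every world $\omega$,*
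$$\mathbb E_J\max_{v\in\mathcal V_\omega}\mathbb E_{h\sim\mathcal A_v}F(\omega,J,v,h)\le\alpha.$$

*Proof.* Consider a finite zero-sum game. The adversary picks a world $\omega$ and a map $a:[n]^m\to\mathcal V_\omega$. The learner picks a map $f$ from views to the finite set of all $h_\omega$, and pays $\mathbb E_JF(\omega,J,a(J),f(a(J)))$. By the minimax theorem, it suffices to answer every mixed strategy of the adversary at cost at most $\alpha$.

Such a strategy induces a law $\pi$ of $(\omega,J,v)$, under which $J$ is uniform and independent of $\omega$. Draw $\omega_0$ from its marginal. Then repeatedly draw
$$(J_s,v_s)\sim\pi(J,v\mid\omega=\omega_s),\qquad \omega_{s+1}\sim\pi(\omega\mid v=v_s).$$
This is a walk, and each triple $(\omega_s,J_s,v_s)$ has law $\pi$.

Let $\mathcal A^{(j)}_v$ be the law of $h_{\omega_j}$ given $v_0=v$, defined arbitrarily if $v$ has probability zero. The part of the walk after $v_s$ depends on the past only through $v_s$. Given $(\omega_s,J_s,v_s)$, the hypothesis $h_{\omega_t}$ therefore has law $\mathcal A^{(t-s)}_{v_s}$. So the response $\frac1t\sum_{j=1}^t\mathcal A^{(j)}$ costs exactly the left side of (2). ∎

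## Stable Learning of General Multi-Task Classes

In this section, we compare stable learning with uniform convergence and with learnability.

Let $S$ have $t$ columns, and let $\zeta_{ij}$ be independent uniform signs. The Rademacher complexity is
$$\mathfrak R_t=\mathbb E\sup_{h\in\mathcal H}\frac1{mt}\sum_{i\le m,\,j\le t}\zeta_{ij}\,l_i(h,S_{ij}).$$

**Theorem 2.** *For every $\mathcal H$ and all positive integers $n,b,t$, there is an algorithm $\mathcal A$ such that, for all task distributions,*
$$\mathcal E(\mathcal A)\le\alpha,\qquad\tau_b(\mathcal A)\le2\alpha,\qquad\text{where }\ \alpha=2\mathfrak R_t+\frac{9bt}{n}+\frac1{\sqrt m}.$$

*Proof.* The worlds are the arrays $U$, with views $\mathcal B(U)$ and an empirical risk minimizer $h_U$. For independent uniform $J_0,\dots,J_{t-1}$, define
$$\Gamma(U)=\mathbb E\sup_h\frac1t\sum_{s<t}|l(h,U_{J_s})-R_U(h)|.$$
Take $F=|l(h,U_J)-R_U^*|-\Gamma(U)$.

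Consider a walk through $U_0,\dots,U_t$, and write $\hat h=h_{U_t}$. Each step changes at most a fraction $2\eta$ of the entries. By (ii), the expected fraction of tasks in which $(U_s)_{J_s}$ and $(U_0)_{J_s}$ differ is at most $2\eta s$. Since $R_{U_t}(\hat h)=R^*_{U_t}$, we also have
$$|R_{U_0}(\hat h)-R^*_{U_s}|\le2\eta t+2\eta(t-s).$$
Therefore
$$\mathbb E|l(\hat h,(U_s)_{J_s})-R^*_{U_s}|\le4\eta t+\mathbb E|l(\hat h,(U_0)_{J_s})-R_{U_0}(\hat h)|.$$
The $J_s$ are independent of each other and of $U_0$. Hence the last term, averaged over $s$, is at most $\mathbb E\Gamma(U_0)$. By (iii), $\mathbb E\Gamma(U_s)=\mathbb E\Gamma(U_0)$. Theorem 1 and Jensen's inequality now give an algorithm such that, for every $U$,
$$\mathbb E_J\max_{V\in\mathcal B(U)}|l(\mathcal A_V,U_J)-R_U^*|\le4\eta t+\Gamma(U).\tag{3}$$

To bound $\Gamma(U)$, express its $t$ absolute values as a maximum over $2^t$ choices of signs. For each choice, symmetrization bounds the expected supremum by $2\mathfrak R_t(U)$, where $\mathfrak R_t(U)$ is the complexity under the empirical row distributions of $U$. The supremum has bounded differences $1/(mt)$ in $mt$ independent variables. The sub-Gaussian maximal inequality thus gives
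$$\Gamma(U)\le2\mathfrak R_t(U)+\sqrt{\ln2/(2m)}.$$

Among $t$ uniform draws from $n$ positions, the expected fraction of repeats is at most $t/(2n)$. Replacing repeats by fresh examples shows that $\mathbb E\mathfrak R_t(U)\le\mathfrak R_t+t/(2n)$. Apply Lemma 1 to (3), using $\mathbb ER_U^*\le R^*$ and $4b+5\le9b$. ∎

**Corollary 1.** *Let $0<\varepsilon\le1$, and suppose $\mathfrak R_t\le\varepsilon/8$ for the distributions under consideration. If $m\ge64/\varepsilon^2$, an $\varepsilon$-stable learner exists for $n\ge72bt/\varepsilon$. For every $m$, one exists for $n\ge72bt/\varepsilon^3$.*

*Proof.* The first claim follows from Theorem 2. If $m<64/\varepsilon^2$, minimize the empirical risk on $t$ distinct random columns. The excess risk is at most $2\mathfrak R_t$, and these columns contain a replaced entry with probability at most $bmt/n\le\varepsilon$. ∎

For one task, subsampling stabilizes any learner, whether or not uniform convergence holds. The next theorem shows that this has no multi-task analogue with overhead independent of $m$.

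**Theorem 3.** *For all $K,m\ge1$ there is a multiclass problem with zero-one loss and the following properties.*

*(a) With $n=2$, some algorithm has excess risk at most $K/m+\sqrt{K\ln(m+1)/(2m)}$ for all task distributions.*

*(b) If $n\le bK/10$, every algorithm, even one with unrestricted output, has $\mathcal E+\tau_b\ge1/3$ for some task distributions.*

*Proof.* Let $q=20K$, and let the input space $\mathcal X$ have $q^{K+1}$ points. A label is a tuple $Y=(Y^1,\dots,Y^m)$ of subsets of $\mathcal X$. A hypothesis is a list of at most $K$ labels. On input $x$ in task $i$, it predicts the first listed $Y$ with $x\in Y^i$, and it incurs loss one if there is none.

(a) The labels in the first column form at most $(m+1)^K$ lists. Choose the one that is best on the second column. This selection costs at most $\sqrt{K\ln(m+1)/(2m)}$ in expectation. Deleting a label of task-averaged probability $p$ from an optimal list raises the risk by at most $p$. That label is missing from the first column with probability at most $e^{-mp}$. Since $pe^{-mp}\le1/m$, the missing labels cost at most $K/m$.

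(b) Draw independent uniform bijections $\phi_i:\mathcal X\to[q]^{K+1}$. For $j\in[K+1]$ define the label $Y_j$ by $Y_j^i=\{x:\phi_i(x)_j=1\}$. Draw a uniform index $a\in[K+1]$. Let $\mathcal D_i$ choose $j\ne a$ uniformly and return a uniform point of $Y_j^i$ with label $Y_j$. Listing these $K$ labels shows that $R^*\le K/q=1/20$.

Generate $z_i=(x_i,Y_{j_i})$ by choosing $j_i\ne a$ uniformly and $x_i$ uniformly in $Y_{j_i}^i\cap Y_a^i$. Condition on $a$ and $(Y_j)_{j\ne a}$. The sets $Y_a^i$ are then independent across tasks. Each contains any given point with probability $1/q$, and contains exactly a fraction $1/q$ of each $Y_j^i$ with $j\ne a$. So $z$ has the required law and is independent of $S$.

Form $V$ by replacing each entry of row $i$ of $S$, independently with probability $1/(K+1)$, by a uniform point of $Y_a^i$ with label $Y_a$. All $K+1$ components now have equal weight. Given the bijections, $V$ is thus independent of $(a,j_i,x_i)$. The conditional law of this triple is symmetric in $a$ and $j_i$. Hence any prediction from $(V,x_i)$ errs with probability at least $1/2$.

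By Markov's inequality, more than $bm$ entries are replaced with probability at most $1/10$. Set $S'=S$ in that event and $S'=V$ otherwise. Averaging (1) over the construction gives the lower bound $1/2-1/10-1/20>1/3$. ∎

**Remark 2.** Take $K=\lfloor\sqrt m\rfloor$. Two examples per task then give vanishing excess risk as $m\to\infty$, while every $1/7$-stable learner needs $\Omega(b\sqrt m)$ examples per task.

## Applications to Multi-Task Classes

We now determine the cost of stability for binary classification, and then turn to linear models and poisoning.

View $h=(h_1,\dots,h_m)$ as the classifier $(i,x)\mapsto h_i(x)$, with zero-one loss. The *joint VC dimension* of $\mathcal H$ is its VC dimension on $[m]\times\mathcal X$. Let $D\ge1$ be an integer, let $\varepsilon$ be below a small absolute constant, and put $L=\ln(1/\varepsilon)$. In the upper bounds it suffices to obtain $O(\varepsilon)$ and then rescale $\varepsilon$.

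We need a standard offset symmetrization inequality (compare Liang, Rakhlin, and Sridharan 2015).

**Lemma 2.** *Let $P_k$ be the empirical measure of $k$ independent points, not necessarily identically distributed, and let $P=\mathbb EP_k$. If a class of $\{0,1\}$-valued functions has at most $\Pi$ patterns on any $k$ points, then each of*
$$Z=\sup_f(P_kf-3Pf),\qquad Z=\sup_f(Pf-3P_kf)$$
*satisfies $\mathbb Ee^{kZ/4}\le\Pi$.*

*Proof.* By Jensen's inequality, replace $P$ by an independent copy of $P_k$. The two cases are then symmetric. Let $f_j,f_j'$ be the values of $f$ on the two samples. Random swaps turn $\sum_j(f_j-3f_j')$ into
$$\sum_j(2\zeta_j-1)f_j+\sum_j(-2\zeta_j-1)f_j'.$$
By Cauchy–Schwarz, the moment is at most $\mathbb E\sup_f\exp\sum_j(\zeta_j-\frac12)f_j$. This is at most $\Pi$, since $e^{-1/2}\cosh1<1$. ∎

Fix $k=\lceil CDL/\varepsilon\rceil$, with $C$ so large that
$$(ek'/D)^{2D}\le\varepsilon^2e^{\varepsilon k'/4}\quad\text{for all }k'\ge k.\tag{4}$$
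Suppose the joint VC dimension is at most $D$. By Sauer's lemma, the left side of (4) bounds the number of patterns both of the losses and of the disagreements between two hypotheses. For either class and any $k'\ge k$ points, Lemma 2 gives
$$\mathbb EZ\le\varepsilon,\qquad\Pr(Z>\varepsilon)\le\varepsilon^2.\tag{5}$$

### Learning with Realizable Tasks

Here we consider distributions with $R^*=0$, and algorithms may output arbitrary classifiers.

**Theorem 4.** *Let*
$$n_{\rm re}=\frac b\varepsilon+\frac{bD}{m\varepsilon}\min\Big\{m,\frac1\varepsilon\Big\}.$$
*Every class of joint VC dimension at most $D$ has an $\varepsilon$-stable learner for realizable tasks when $n\ge CL\,n_{\rm re}$. If $m\ge1/\varepsilon$, its output can be taken to be a distribution over the class. For some such class, every $\varepsilon$-stable learner needs $n\ge c\,n_{\rm re}$.*

*Proof of the upper bound.* Suppose $m\ge1/\varepsilon$. Take as worlds the arrays with $R_U^*=0$, with views $\mathcal B(U)$ and a consistent hypothesis $h_U$. Let $F=l(h,U_J)$ and $t=\lceil k/m\rceil$.

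Along a walk, $R_{U_0}(h_{U_t})\le2\eta t$. By (5), the expected average loss of $h_{U_t}$ on the $mt$ examples in $(U_0)_{J_0},\dots,(U_0)_{J_{t-1}}$ is at most $6\eta t+\varepsilon$. Passing to $(U_s)_{J_s}$ adds at most $2\eta t$. Theorem 1 and Lemma 1, with $r=0$, therefore apply with $\alpha=8\eta t+\varepsilon$. This is $O(\varepsilon)$ for $n\ge bt/\varepsilon$.

For $m<1/\varepsilon$ we use a partitioned majority vote (Levine and Feizi 2021; Hanneke et al. 2022). Fit a consistent hypothesis on each of $4bm$ disjoint blocks of $\lceil k/m\rceil$ columns, choosing arbitrarily if none exists. This uses $O(bk)$ columns. By (5), each hypothesis fitted on $S$ has expected risk at most $\varepsilon$.

The replacements affect at most a quarter of the blocks. So the vote can be made wrong at $z_i$ only if at least a quarter of the original hypotheses err there. Markov's inequality gives $\mathbb E\max_{S'}l(\mathcal A_{S'},z)\le4\varepsilon$, which bounds both $\mathcal E$ and $\tau_b$.

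*Proof of the lower bound.* Let all tasks share one classifier on $\{0,1,\dots,D\}$, which is zero at $0$ and arbitrary elsewhere. Choose it uniformly. In every task, give each nonzero point mass $p/D$, where $p=12\varepsilon$, and give $0$ the remaining mass.

The adversary sets to zero the label of every training example located at a nonzero test input, provided there are at most $bm$ such examples. This condition depends only on the inputs. When it holds, the error at each nonzero test input has probability $1/2$.

Given that the $i$th test input is nonzero, the expected number of such examples is at most $mnp\min\{1,(1+mp)/D\}$. If this is at most $bm/2$, the expected loss is at least $p/4=3\varepsilon$, contradicting (1). Hence
$$n>\frac b{2p}\max\Big\{1,\frac D{1+mp}\Big\}\ge c\,n_{\rm re}.\qquad∎$$

### Learning with Arbitrary Tasks

We return to arbitrary task distributions and to algorithms that output a distribution over $\mathcal H$.

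**Theorem 5.** *Let*
$$n_{\rm ag}=\frac b\varepsilon+\frac{bD}{m\varepsilon^2}\min\Big\{\sqrt m,\frac1\varepsilon\Big\}.$$
*Every class of joint VC dimension at most $D$ has an $\varepsilon$-stable learner when $n\ge CL^{3/2}n_{\rm ag}$. If $m\ge64/\varepsilon^2$, then $n\ge Cn_{\rm ag}$ suffices. For some such class, every $\varepsilon$-stable learner that outputs a distribution over the class needs $n\ge c\,n_{\rm ag}$.*

*Proof of the upper bound.* For $m\ge64/\varepsilon^2$, use Corollary 1 and the standard estimate $\mathfrak R_t\le C\sqrt{D/(mt)}$.

Now let $m<64/\varepsilon^2$. Put $t=\lceil k/m\rceil$ and $\kappa=\eta k$. The assumed sample size ensures
$$\kappa\le\frac\varepsilon8\sqrt{m/L}\le1,\qquad\text{and hence}\qquad\eta t\le\frac\kappa m+\frac\kappa k\le2\varepsilon.\tag{6}$$

*Step 1: selecting a pattern.* Let $T$ be a sequence of $k$ independent uniform positions in $[m]\times[n]$. The *pattern* of $h$ on $(V,T)$ is its vector of losses at these entries of $V$. For each attainable pattern $\sigma$, let $h_{V,T,\sigma}$ minimize $R_V$ among hypotheses with that pattern. Define
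$$Q_{V,T}(\sigma)\propto\exp\big(-kR_V(h_{V,T,\sigma})\big).$$
By (4), for every $U$ and $T$,
$$Q_{U,T}\{R_U(h_{U,T,\sigma})>R_U^*+\varepsilon\}\le\varepsilon^2.\tag{7}$$

Write $\Delta_U(h,h')$, $\Delta_{U,T}(h,h')$ and $\Delta_{U,J}(h,h')$ for the fractions of disagreements on $U$, on its entries at $T$, and on $U_J$. Call $T$ *good* for $U$ if $\Delta_U\le3\Delta_{U,T}+\varepsilon$ for all pairs of hypotheses. By (5), this fails with probability at most $\varepsilon^2$.

*Step 2: extending the pattern.* The worlds are triples $\omega=(U,T,\sigma)$ with $T$ good for $U$ and $\sigma$ attainable. Set $h_\omega=h_{U,T,\sigma}$. The views of $\omega$ are the triples $v=(V,T,\sigma')$ such that $V\in\mathcal B(U)$ and $\sigma'\in\{0,1\}^k$ equals $\sigma$ at every entry of $T$ where $U$ and $V$ agree. Let $\nu(\omega,v)$ count the entries of $T$ where $U$ and $V$ differ. Take
$$F=\Delta_{U,J}(h,h_\omega)-24t\nu/k.$$

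Consider a walk, and write $h_s=h_{\omega_s}$ and $\bar\nu=\mathbb E\nu(\omega_0,v_0)$. The sequence $T$ is constant along the walk. Put
$$W=\sum_{s<t}\big(\nu(\omega_s,v_s)+\nu(\omega_{s+1},v_s)\big),\qquad\text{so that }\ \mathbb EW=2t\bar\nu.$$
At all but $W$ entries of $T$, neither the example nor the pattern ever changes. Goodness gives $\Delta_{U_0}(h_0,h_s)\le3W/k+\varepsilon$ for all $s\le t$.

As before, replacing $U_s$ by $U_0$ costs at most $2\eta t$, so
$$\mathbb E\Delta_{U_s,J_s}(h_t,h_s)\le2\eta t+\mathbb E\Delta_{U_0,J_s}(h_t,h_0)+\mathbb E\Delta_{U_0,J_s}(h_0,h_s).$$
The last term equals $\mathbb E\Delta_{U_0}(h_0,h_s)$ by (ii). By (5), the middle term averages over $s$ to at most $3\mathbb E\Delta_{U_0}(h_t,h_0)+\varepsilon$. The average of the right side is thus at most $2\eta t+24t\bar\nu/k+5\varepsilon$.

By (6) and Theorem 1, there are distributions $\mathcal M_v$ over $\mathcal H$ for which
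$$Y(\omega,J)=\max_{v\in\mathcal V_\omega}\Big[\mathbb E_{h\sim\mathcal M_v}\Delta_{U,J}(h,h_\omega)-\frac{24t\nu}k\Big]$$
satisfies $\mathbb E_JY\le9\varepsilon$ in every world. The unchanged view is allowed, so $0\le Y\le1$. On input $V$, our algorithm draws $T$, draws $\sigma'\sim Q_{V,T}$, and samples from $\mathcal M_{(V,T,\sigma')}$.

*Step 3: comparing with the clean selection.* Fix $U$, and let
$$r(U,J)=\mathbb E_T\,\mathbb E_{\sigma\sim Q_{U,T}}\,l(h_{U,T,\sigma},U_J).$$
By (7), $\mathbb E_Jr\le R_U^*+2\varepsilon$.

Fix also $V\in\mathcal B(U)$ and $T$, and restrict patterns to the entries where $U$ and $V$ agree. The attainable restrictions are the same for both arrays. Consider the total unnormalized $Q_{V,T}$-weight of one restriction. It lies between one and $2^\nu$ times the maximum of $e^{-kR_V(h)}$ over hypotheses with that restriction. The same holds for $U$, and $k|R_U-R_V|\le\kappa$. The two laws of the restriction therefore have ratio in $[e^{-\theta},e^\theta]$, where $\theta=2\kappa+2\nu$.

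Draw $\sigma'\sim Q_{V,T}$, and then draw $\sigma$ from $Q_{U,T}$ conditioned on having the same restriction. The density $\varphi$ of $\sigma$ with respect to $Q_{U,T}$ satisfies $|\varphi-1|\le e^\theta-1$. If $T$ is good, $(V,T,\sigma')$ is a view of $\omega=(U,T,\sigma)$. The loss of $\mathcal M_{(V,T,\sigma')}$ on $U_J$ is then within $Y+24t\nu/k$ of that of $h_\omega$.

For good $T$ put $X=Y+|l(h_\omega,U_J)-R_U^*|$. For other $T$ put $X=Y=0$. Since $\varphi-1$ has mean zero and $\mathbb E_T\nu\le\eta k$, for every $J$ we obtain
$$|l(\mathcal A_V,U_J)-r(U,J)|\le\varepsilon^2+24\eta t+\mathbb E_{T,\sigma}Y+\mathbb E_{T,\sigma}[(e^\theta-1)X],\tag{8}$$
where now $\sigma\sim Q_{U,T}$.

In each world, both $Y$ and $l(h_\omega,U_J)$ have bounded differences $1/m$ in the coordinates of $J$. McDiarmid's inequality and (7) give
$$\Pr_{T,\sigma,J}(X>x_0)\le4\varepsilon^2,\qquad x_0=10\varepsilon+2\sqrt{L/m}.$$
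The count $\nu$ is binomial with mean at most $\kappa\le1$. Hence $\mathbb E_T(e^\theta-1)\le C\kappa$ and $\mathbb E_Te^{2\theta}\le C$. Since $X\le2$, Cauchy–Schwarz bounds the last term of (8) by
$$C\kappa x_0+C\Pr_{T,\sigma}(X>x_0)^{1/2}.$$
This bound does not depend on $V$. Maximizing (8) over $V$ and averaging over $J$ thus gives $O(\varepsilon)$, by (6). Lemma 1 completes the upper bound.

*Proof of the lower bound.* Theorem 4 supplies a class that needs $cb/\varepsilon$ examples per task. It remains to treat the second term of $n_{\rm ag}$.

Let the inputs be vectors $x\in\{\pm1\}^{2^D}$, always labelled $+1$. A hypothesis selects one coordinate and uses it in all tasks, so the joint VC dimension is at most $D$. An output is a probability vector $w$, with loss $(1-\langle w,x\rangle)/2$. Call $\langle w,x\rangle$ its *gain*.

We use a standard estimate for random walks (see Orabona and Pál 2015). For an absolute constant $c_0\in(0,1]$, the expected maximum of $2^D$ independent sums of $\Lambda\ge D$ uniform signs is at least $c_0\sqrt{D\Lambda}$. Set
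$$g=\min\Big\{m,\Big\lfloor\Big(\frac{c_0}{68\varepsilon}\Big)^2\Big\rfloor\Big\},\quad G=\Big\lceil\frac mg\Big\rceil,\quad u=\frac1{4\sqrt g},\quad\Lambda=\Big\lfloor\Big(\frac{c_0u}{17\varepsilon}\Big)^2D\Big\rfloor\ge D.$$

*Step 1: the tasks.* Draw $\Lambda$ independent uniform sign vectors, called *clean atoms*. Every task returns a uniformly chosen clean atom with probability $u$, and a fresh uniform vector otherwise. The expected optimal gain $\mu$ satisfies
$$\mu\ge\mu_0:=c_0u\sqrt{D/\Lambda}\ge17\varepsilon.$$
To generate $z$, draw independent uniform vectors $\xi_1,\dots,\xi_m$, and use $\xi_i$ whenever test $i$ calls for a fresh vector.

*Step 2: the attack.* Split the tasks into $G$ groups of size at most $g$. Within a group, take the coordinatewise majority of the $\xi_i$, breaking ties at random. A sum of $j$ uniform signs has mean absolute value at least $\sqrt{j/3}$. So in each coordinate the majority has correlation at least $1/\sqrt{3g}\ge u/(1-u)$ with each $\xi_i$ in the group.

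Negate the majority and rerandomize its coordinates independently with a suitable probability. This gives a uniformly distributed *poison atom* $a$ such that
$$\mathbb E[\xi_i\mid a]=-\frac u{1-u}\,a\quad\text{for every }i\text{ in the group}.$$
Form $V$ by replacing each entry of $S$, independently with probability $p$, by a uniformly chosen poison atom. Choose $p$ so that $p/G=(1-p)u/\Lambda$. All $\Lambda+G$ atoms are then equally likely in each entry of $V$.

Let $E$ be the event that at most $bm$ entries are replaced. Set $S'=V$ on $E$ and $S'=S$ otherwise. By Markov's inequality,
$$\delta:=\Pr(E^c)\le\frac{pn}b\le\frac{Gun}{\Lambda b}.\tag{9}$$

*Step 3: the gain under attack.* Number the atoms $a^1,\dots,a^{\Lambda+G}$ in uniformly random order. The *roles* record which atoms are clean and which poison atom belongs to which group. The *types* record, for each entry of $V$, the number of its atom or the fact that it is a fresh vector. The roles, types, atoms and fresh training vectors are mutually independent. The last three determine $V$, and the first two determine $E$.

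Given all four, the average test input has mean $\sum_j\gamma_ja^j$. Here $\gamma_j=u/\Lambda$ for a clean atom, and $\gamma_j=-ug'/m$ for the poison atom of a group of size $g'$. Thus $\gamma$ is a uniform permutation of a fixed vector with sum zero and squared norm at most $2u^2$. Consequently $\mathbb E\gamma=0$, and every unit vector $e$ satisfies
$$\mathbb E\langle\gamma,e\rangle^2\le\frac{2u^2}{\Lambda+G-1}\le\frac{2u^2}\Lambda.$$

Put $\bar\gamma=\mathbb E[\mathbf 1_E\gamma\mid\text{types}]=-\mathbb E[\mathbf 1_{E^c}\gamma\mid\text{types}]$. Cauchy–Schwarz gives
$$\|\bar\gamma\|_2^2\le\frac{2u^2}{\Lambda}\Pr(E^c\mid\text{types}).$$
The vector $\bar\gamma$ is independent of the atoms, and $\mathcal A_V$ is a probability vector on $2^D$ coordinates. The contribution of $E$ to the expected gain is therefore
$$\mathbb E\Big\langle\mathcal A_V,\sum_j\bar\gamma_ja^j\Big\rangle\le\sqrt{2D\ln2}\;\mathbb E\|\bar\gamma\|_2\le\frac{2\sqrt\delta}{c_0}\,\mu_0.$$

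The event $E$ is independent of the task distributions, $S$ and $z$. So $E^c$ contributes at most $\delta\mu$. If $\delta\le(c_0/8)^2$, the left side of (1) has mean at least
$$\tfrac12\big((1-\delta)\mu-\mu_0/4\big)\ge\mu_0/8>2\varepsilon,$$
which is impossible. Hence $\delta>(c_0/8)^2$, and (9) gives
$$n\ge\frac{c_0^2\,b\Lambda}{64\,Gu}\ge c\,\frac{bD\sqrt g}{m\varepsilon^2}.$$
Since $\sqrt g\ge c\min\{\sqrt m,1/\varepsilon\}$, the proof is complete. ∎

**Remark 3.** For $m\ge64/\varepsilon^2$, the worst-case requirement is $\Theta\big(\frac b\varepsilon(1+\frac D{m\varepsilon^2})\big)$. The overhead $b/\varepsilon$ in Corollary 1 is thus optimal for algorithms that output a distribution over the class.

### Learning with a Shared Subspace or a Trace Norm Constraint

Consider classifiers $h_i(x)=\operatorname{sign}(a_i^TBx)$ with a shared matrix $B\in\mathbb R^{r\times d}$, on any finite set of inputs. Their predictions are signs of quadratic polynomials in $r(m+d)$ parameters, so $D=O(r(m+d))$ by the sign-pattern bound of Warren (1968). For $m\ge\max\{d,64/\varepsilon^2\}$, Theorem 5 gives a stable learner with $O(br/\varepsilon^3)$ examples per task. This is independent of both $m$ and $d$. Paying for the replacements one at a time gives $\tilde O(brm/\varepsilon^2)$.

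Next consider linear predictors with $\|W\|_*\le\sqrt{rm}$. This class contains all tuples of unit vectors in a common $r$-dimensional subspace. Assume that $\|x\|_2\le1$ and that the loss lies in $[0,1]$ and is $\rho$-Lipschitz in the prediction. Assume also that the task-averaged second moment matrix of the inputs has operator norm at most a known value $\lambda$. The Rademacher estimate behind Theorem 1 of Pontil and Maurer (2013) gives, for $t\le n$,
$$\mathfrak R_t\le C\sqrt{\Psi/t},\qquad\Psi=\rho^2r\Big(\lambda+\frac{\ln(emn)}m\Big).$$
Optimizing $t$ in Theorem 2 yields a randomized learner over this class with
$$\mathcal E+\tau_b=O\Big(\Big(\frac{b\Psi}n\Big)^{1/3}+\frac bn+\frac1{\sqrt m}\Big).$$
The guarantee is for the learner of Theorem 2, and we do not claim it for trace norm regularization itself.

### Learning with Poisoned Data

Suppose a single learner receives $mn$ i.i.d. examples for a class of VC dimension $D$. An adversary sees these examples and $m$ independent test examples. It then replaces a fraction $b/n$ of the training set so as to maximize the average test error. This is our setting with identical tasks and a shared classifier, and both lower bound constructions have that form.

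**Corollary 2.** *In the worst case over classes of VC dimension at most $D$, and up to factors polylogarithmic in $1/\varepsilon$, the largest fraction $b/n$ compatible with expected excess error $\varepsilon$ on the $m$ attacked points is*
$$\min\Big\{\varepsilon,\frac{\varepsilon(1+m\varepsilon)}D\Big\}$$
*in the realizable case. In the agnostic case, for learners that output a distribution over the class, it is*
$$\min\Big\{\varepsilon,\frac{\varepsilon^2(\sqrt m+m\varepsilon)}D\Big\}.$$

*Proof.* The positive statements follow from (1) and Theorems 4 and 5. The proofs of the lower bounds estimate the left side of (1) directly. ∎

## Related Works

Zhang (2015) introduced simultaneous perturbation of all tasks, and left the multi-task versions of non-uniform stability notions for future work. Liu et al. (2017) derived algorithm-dependent multi-task bounds using stability. Those works analyze given algorithms, whereas we ask which classes admit a stable learner and at what cost. For one task, that question was studied by Shalev-Shwartz et al. (2010), Dagan and Feldman (2020), and Chakraborty, Luo, and Barber (2026).

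The closest results concern poisoning aimed at one test point. Hanneke et al. (2022) introduced prediction stability, the single-point counterpart of Definition 1. For a corrupted fraction $\eta$, they proved that the optimal realizable error is $\Theta(D\eta)$. Chornomaz et al. (2025) obtained $\tilde\Theta(\sqrt{D\eta})$ in the agnostic case. For untargeted corruption, the tolerable fraction is $\Theta(\varepsilon)$ (Bshouty, Eiron, and Kushilevitz 2002). Corollary 2 has these rates as its two endpoints and determines the range between them. Chen et al. (2022) compute certificates for bagging on several test points at once, which is a different question from the minimax rate.

Several ingredients are borrowed. Exponential weighting over a cover built from a subsample comes from Dagan and Feldman (2020) and Chornomaz et al. (2025). Their analyses rely on the subsample being rarely corrupted, while ours must tolerate corruption inside it. Set-valued labels are a device of Daniely et al. (2015). Reversible Markov chains appear as dual objects for Lipschitz extension in Ball (1992), and Theorem 1 is in that spirit.

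## Conclusion

For bounded losses on finite example spaces, we showed that small Rademacher complexity gives multi-task hypothesis stability at an overhead bounded independently of the number of tasks, and that learnability alone does not. For VC classes we determined the worst-case cost up to logarithms, with unrestricted output in the realizable case and with distributions over the class in the agnostic case.

Three questions remain open. We do not know whether unrestricted output lowers the agnostic cost, whether the lower bounds persist when each task may have only one example replaced, or whether the guarantees can be attained efficiently.
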